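\documentclass[11pt]{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}

\title{Short Proofs for Channel Assignment and Data Migration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kari's report (arXiv:1010.4018) treats channel assignment and data migration as edge coloring problems and has one central theorem for each. We give short, self-contained proofs of both guarantees, using different algorithms.

For channel assignment, the network is a simple graph $G=(V,E)$ in which every node may use $k$ channels and at least $k$ channels are available. A balanced coloring can be found in polynomial time, and it has at most $2|V|$ more conflicts than an optimal coloring. Our proof splits each vertex into copies, but lets a parity argument from Schrijver's proof of Vizing's theorem decide which copy receives an edge. No fans are needed.

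For data migration, the input is a loopless multigraph with arbitrary positive integer transfer constraints. A schedule with at most $\OPT+2\lceil\sqrt{\OPT}\,\rceil$ rounds can be found in polynomial time. Our proof consists of two recoloring lemmas and a recursion that sets aside one color at each level. It replaces the orbits, the witnesses and the second phase of the original algorithm.
\end{abstract}

\tableofcontents

\section{Soft Edge Coloring}

\subsection{Introduction}

Two wireless links that meet at a node interfere if they share a channel. A node with $k$ wireless cards and more than $k$ links cannot avoid this, and the best it can do is to spread its links evenly over $k$ channels. The nodes cannot always all do so at once, as a triangle with two available channels shows. Kari \cite[Theorems 9 and 10]{Kari} gives an algorithm that, on a simple graph, comes within one misplaced link of an even spread at every node (see also \cite{KKLRS}). Such a coloring is called \emph{balanced}.

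In Section~\ref{sec:hom} we obtain the same guarantee from an algorithm with a much shorter analysis. Section~\ref{sec:mig}, which can be read independently, does the same for the report's general theorem on data migration \cite[Theorem 29]{Kari}. We do not revisit its other results, which concern hardness, greedy and semidefinite algorithms, and even transfer constraints.

\subsubsection{Edge coloring}

An edge coloring is \emph{proper} if edges with a common end have different colors. By Vizing's theorem \cite{Vizing}, a simple graph of maximum degree $\Delta$ has a proper coloring with $\Delta+1$ colors. For $k=\Delta+1$ a balanced coloring is proper, so any proof that balanced colorings exist also proves Vizing's theorem. We do not assume that theorem. Our point is that one of its shortest proofs handles every $k$ with no additional recoloring argument.

\subsubsection{Related Work}

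\paragraph{Earlier proofs.}
The algorithm in \cite{Kari} inserts one edge at a time and adapts Vizing's fans. Its notion of a missing color depends on how many large color classes a vertex already has, and its alternating paths may repeat vertices. Five lemmas are used to show that it terminates and preserves balance.

The existence of a balanced coloring also follows from a stronger theorem of Hilton and de Werra \cite{HdW}: if no degree of a simple graph is divisible by $k$, then it has a $k$-coloring whose classes at each vertex differ in size by at most one. For $k\ge2$, attach a pendant edge to each vertex of degree divisible by $k$, apply that theorem, and delete the added edges, as in \cite[proof of Lemma 19]{HR}. This deduction leaves all the work to the quoted theorem, which we neither use nor reprove.

\paragraph{Sources of our argument.}
Lemma~\ref{lem:rainbow} and its proof are the core of Schrijver's proof of Vizing's theorem \cite[Chapter 28]{Schrijver}, which follows Ehrenfeucht, Faber and Kierstead \cite{EFK}. We only restate the argument for pendant edges in place of missing colors. Splitting vertices into copies of degree at most $k$ is also a standard device, but a splitting fixed in advance may require $k+1$ colors. What we add is to choose the splitting while coloring. Then one spare edge per vertex, shared among all its copies, is enough.

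\subsubsection{Problem Definition}

Let $G=(V,E)$ be a simple graph and let $k\ge1$. In a \emph{homogeneous network}, a channel assignment colors the edges from a set of $C_G\ge k$ colors so that at most $k$ colors appear at each vertex. Write $E_i(v)$ for the set of edges of color $i$ at $v$. The number of conflicts is
\[
CF_G=\sum_{v\in V}\sum_i |E_i(v)|^2 ,
\]
and $\OPT$ is its minimum. Write the degree of $v$ as $d_v=m_vk+\alpha_v$, where $0\le\alpha_v<k$.

\begin{definition}[\cite{Kari}]
A coloring of $E$ with colors $1,\dots,k$ is \emph{balanced} if, at every vertex $v$, all colors $i$ satisfy $|E_i(v)|\le m_v+1$, with equality for at most $\min(\alpha_v+1,k-1)$ colors.
\end{definition}

The assumption that $G$ is simple is implicit in \cite{Kari} and cannot be dropped. A triangle with doubled edges has no balanced coloring for $k=5$.

\subsection{An Algorithm for Homogeneous Networks}\label{sec:hom}

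\subsubsection{Algorithm}

Give each vertex $v$ a set of \emph{copies}: $m_v$ copies of \emph{size} $k$ and one of size $\alpha_v+1$. The sizes are at most $k$ and add up to $d_v+1$. Fix an order on $V$. Assign each edge of $G$ to a copy of its later end, so that no copy is assigned more edges than its size. The copy at the earlier end is left undecided.

We build a properly $k$-colored graph $H$, initially empty, whose vertices are copies and auxiliary leaves. An edge joining a copy of $u$ to an auxiliary leaf is a \emph{slot} of $u$. Every other edge of $H$ will represent an edge of $G$.

\medskip
\noindent Algorithm \textsc{SplitAndColor}. Take the vertices $v$ in order. For each copy $x$ of $v$ in turn, let $vu_1,\dots,vu_d$ be the edges assigned to $x$, and do the following.
\begin{enumerate}
\item For each $j$, choose a set $P_j$ of two slots of $u_j$.
\item Recolor $H$ by Lemma~\ref{lem:rainbow}, obtaining slots $e_j\in P_j$ of distinct colors.
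\item Add $x$ to $H$ and replace the auxiliary leaf of each $e_j$ by $x$. From now on $e_j$ represents $vu_j$. Attach new slots to $x$, each in a color not yet present at $x$, until the degree of $x$ equals its size.
\end{enumerate}
Finally, give each edge of $G$ the color of its representative.

\subsubsection{Analysis}

An edge is \emph{pendant} if it has an end of degree one. In particular, slots are pendant.

\begin{lemma}\label{lem:rainbow}
Let $H$ be a properly $k$-colored graph. Let $P_1,\dots,P_d$, with $d\le k$, be disjoint sets of pendant edges, all of size two except for at most one of size one. In polynomial time we can find a proper $k$-coloring of $H$ and edges $e_j\in P_j$ whose colors are distinct.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. By dropping an edge from one set if necessary, assume that $P=\bigcup_jP_j$ has exactly $2d-1$ edges.

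Suppose that no color appears exactly once on $P$. Since $|P|$ is odd, some color $a$ appears at least three times. Since $|P|<2k$, some color $b$ does not appear. Take an edge of $P$ colored $a$. Its component in the subgraph colored $a$ and $b$ is a path, and a path contains at most two pendant edges of $H$. Exchanging $a$ and $b$ on this path therefore turns one or two edges of $P$ from $a$ to $b$, and increases the number of colors on $P$.

So after fewer than $2d$ exchanges some color appears exactly once on $P$, say on $e_j\in P_j$. Set aside all edges of $H$ of that color. The other $d-1$ sets are intact, and we apply induction to them in the remaining graph with the remaining $k-1$ colors. Then we put back the edges set aside. In total there are $O(d^2)$ exchanges.
\end{proof}

\begin{theorem}\label{thm:balanced}
For every simple graph $G$ and every $k\ge1$, \textsc{SplitAndColor} finds a balanced coloring in polynomial time.
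\end{theorem}

\begin{proof}
Once a copy has been processed, its degree remains equal to its size. No edge of $H$ joins two copies of the same vertex. Hence, once all copies of a vertex $u$ have been processed, they meet exactly $d_u+1$ edges.

In Step 1 this applies to each $u_j$. At most $d_{u_j}-1$ of those edges are representatives, because $vu_j$ has none yet, so at least two are slots. The $u_j$ are distinct because $G$ is simple, so the sets $P_j$ are disjoint. As $d\le k$, Lemma~\ref{lem:rainbow} applies in Step 2, and Step 3 keeps the coloring proper. There are at most $2|E|+|V|$ copies and at most that many edges in $H$, so the running time is polynomial.

At the end, the edges at the copies of $v$ are the $d_v$ representatives and one slot. Each of the first $m_v$ copies meets every color once, and the last copy meets $\alpha_v+1$ distinct colors. Thus $\alpha_v+1$ colors occur $m_v+1$ times and the others occur $m_v$ times. Discarding the slot increases none of these numbers. Afterwards it is not possible that all $k$ colors occur $m_v+1$ times, since $d_v<k(m_v+1)$.
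\end{proof}

\begin{theorem}\label{thm:conflicts}
In a homogeneous network, every balanced coloring has at most $\OPT+2|V|$ conflicts. Hence \textsc{SplitAndColor} is a $(1+|V|/|E|)$-approximation algorithm on simple graphs with at least one edge.
\end{theorem}

\begin{proof}
In any channel assignment, write the class sizes at $v$ as $m_v+y_1,\dots,m_v+y_k$, adding empty classes if necessary. Then $\sum_i y_i=\alpha_v$, and $v$ contributes
\[
km_v^2+2m_v\alpha_v+\sum_i y_i^2
\]
conflicts. The $y_i$ are integers, so $\sum_i y_i^2\ge\alpha_v$. In a balanced coloring at most $\alpha_v+1$ of the $y_i$ are positive, and these equal $1$. The negative ones therefore sum to $0$ or $-1$, and $\sum_i y_i^2\le\alpha_v+2$. Summing over $v$ gives the first claim. The second follows because $\OPT\ge\sum_v d_v=2|E|$.
\end{proof}

\section{Data Migration}\label{sec:mig}

\subsection{Introduction}

When a storage system changes its layout, many items of equal size must be moved between disks. The moves are made in rounds, and each disk has its own limit on the number of transfers it can take part in during a round. If disks are vertices and moves are edges, a schedule is an edge coloring with one color per round. Kari \cite[Theorem 29]{Kari} computes a schedule with $\OPT+O(\sqrt{\OPT})$ rounds for arbitrary limits (see also \cite{KKR}). We prove this with the explicit bound $\OPT+2\lceil\sqrt{\OPT}\,\rceil$.

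\subsection{Related Work}

\paragraph{One transfer per disk.}
If all limits are $1$, the problem is proper edge coloring of multigraphs. Kahn \cite{Kahn} proved by probabilistic methods that the degree and density lower bounds, taken together, are asymptotically tight. Sanders and Steurer \cite{SS} gave a polynomial-time algorithm using $\OPT+\sqrt{9\,\OPT/2}$ colors. Sharper bounds are known in this case, with longer proofs \cite{Scheide,CYZ,Plantholt}. They culminate in the proof of the Goldberg--Seymour conjecture \cite{CJZ} and its algorithmic version \cite{CHYZ}. We do not improve on these bounds.

\paragraph{Arbitrary limits.}
Schedules are the $f$-colorings of Hakimi and Kariv \cite{HK}. Nakano, Nishizeki and Saito \cite{NNS} obtained an asymptotic factor of $9/8$ and conjectured an analogue of the Goldberg--Seymour bound; see \cite{SSTF,Wdowinski,CLW} for later work. The algorithm in \cite{Kari} extends that of Sanders and Steurer. It uses three kinds of orbits and two kinds of witnesses to reduce the uncolored edges to a simple graph with small components, and then calls Vizing's algorithm.

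\paragraph{Sources of our argument.}
The individual moves below are known for proper colorings. Lemma~\ref{lem:tree} is the shifting of missing colors that underlies the color orbits of \cite{SS,Kari}. Those papers also work with colors that the growing structure has not yet used, and bound its size by counting missing colors. Growing a tree along an edge whose color is missing in the tree is Tashkinov's method \cite{Tashkinov}. In Lemma~\ref{lem:exit} we rename two colors on one side of a cut and then flip a path that leaves it. This is a standard step of that method; see, for example, \cite[proof of Lemma 3.1]{CHYZ}.

What we add is the recursion of Section~\ref{sec:alg}. It removes a whole color class whenever the tree grows, so later recolorings have no structure to preserve. Recording unused capacity by half-edges lets the same proof cover all limits.

\subsection{Problem Definition}

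The \emph{transfer graph} $G=(V,E)$ is a loopless multigraph with at least one edge, given with its edges listed individually. Each vertex $v$ has degree $d_v$ and a positive integer \emph{transfer constraint} $c_v$. An edge coloring is \emph{feasible} if every vertex $v$ meets at most $c_v$ edges of each color. In this section $\OPT$ is the least number of colors in a feasible coloring of $G$.

\subsubsection{Lower Bounds}

For $S\subseteq V$, let $c(S)=\sum_{v\in S}c_v$ and let $E(S)$ be the set of edges with both ends in $S$. An edge \emph{leaves} $S$ if it has exactly one end in $S$. As in \cite{Kari}, put
\[
\Delta'=\max_v\left\lceil \frac{d_v}{c_v}\right\rceil,
\qquad
\Gamma'=\max_{|S|\ge2}\frac{|E(S)|}{\lfloor c(S)/2\rfloor},
\]
and let $L=\max\{\Delta',\lceil\Gamma'\rceil\}$. In a feasible coloring, each color appears on at most $c_v$ edges at $v$ and on at most $\lfloor c(S)/2\rfloor$ edges of $E(S)$. Hence $1\le L\le\OPT\le|E|$.

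\subsection{Soft Edge Coloring for Arbitrary Constraints}

\subsubsection{Outline of the Algorithm}

We color the edges one at a time. To color a new edge we need a color for which both its ends have room. The recursion solves a more general task: given a tree, make room in a common color at the two ends of \emph{some} edge of the tree. Either this can be done directly, or it reduces to the same task with one more tree edge and one less color. By the time the tree has $\lceil\sqrt L\,\rceil$ edges, the pigeonhole principle shows that it can be done directly.

\subsubsection{Preliminaries}

Let $H$ be a spanning subgraph of $G$, feasibly colored from a palette of $p>L$ colors. Attach colored half-edges, called \emph{slots}, to the vertices so that the following holds, where an \emph{element} is an edge of $H$ or a slot:
\begin{equation}\label{eq:regular}
\text{every vertex $v$ meets exactly $c_v$ elements of each color.}
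\end{equation}
Since $d_v\le Lc_v$, every vertex $v$ has at least $(p-L)c_v\ge p-L\ge1$ slots. To \emph{recolor} is to change the colors of elements, within the palette, so that \eqref{eq:regular} still holds. The coloring of $H$ then remains feasible.

\begin{definition}
For colors $a\ne b$, an \emph{$ab$-trail} is a sequence $h,e_1,\dots,e_n,h'$ of distinct elements, with $n\ge0$, whose colors alternate between $a$ and $b$. Here $e_1,\dots,e_n$ are the edges of a walk in $H$, and $h$ and $h'$ are slots at its first and last vertex. To \emph{flip} the trail is to exchange $a$ and $b$ on its elements.
\end{definition}

Each visit of the trail to a vertex uses one element of each color, so a flip preserves \eqref{eq:regular}. It changes the colors of exactly two slots.

Every slot colored $a$ or $b$ begins an $ab$-trail, which can be found greedily. Whenever we reach a vertex through an element of one color, we have used there one more element of that color than of the other. By \eqref{eq:regular} we can continue with an unused element of the other color. We stop when that element is a slot.

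In what follows, $T$ is a tree in $G$ with at least one edge. Its edges need not belong to $H$.

\begin{definition}
An edge of $T$ is \emph{ready} if its two ends have slots of a common color.
\end{definition}

\begin{lemma}\label{lem:tree}
If two slots at vertices of $T$ have the same color, then we can recolor so that some edge of $T$ is ready.
\end{lemma}

\begin{proof}
Let $h$ and $h'$ be distinct slots of color $a$, at $u$ and $w$ respectively. If $u$ and $w$ are adjacent in $T$, we are done. Otherwise let $z$ be a neighbor of $u$ in $T$, chosen on the path to $w$ if $u\ne w$, and let $g$ be a slot at $z$. If $g$ has a color $b\ne a$, flip an $ab$-trail beginning with $g$. Now $g$ has color $a$, and so does at least one of $h$ and $h'$. If $h$ does, or if $u=w$, then $uz$ is ready. Otherwise repeat with $g$ and $h'$, which are closer in $T$ than $h$ and $h'$.
\end{proof}

\begin{lemma}\label{lem:exit}
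For any $S\subseteq V$ with $|S|\ge2$, we can recolor so that some slot in $S$ has the same color as another slot in $S$ or as an edge of $H$ leaving $S$.
\end{lemma}

\begin{proof}
Assume that the present coloring does not have this property. Since $|E(S)|<p\lfloor c(S)/2\rfloor$, some color $b$ appears on at most $\lfloor c(S)/2\rfloor-1$ edges inside $S$. By \eqref{eq:regular}, at least two elements of color $b$ are slots in $S$ or edges leaving $S$. By our assumption, none of them is a slot. So at least two edges of color $b$ leave $S$, and no slot in $S$ has color $b$.

Take any slot in $S$, say of color $a$, and an $ab$-trail beginning with it. No other slot in $S$ has color $a$ or $b$, so the trail ends outside $S$. Let $f$ be its last edge that meets $S$, and let $Q$ be the part of the trail from $f$ onward. Then $f$ leaves $S$, so its color is not $a$ and must be $b$. No other element of $Q$ meets $S$.

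Let $g$ be a slot at the end of $f$ in $S$, and let $a'$ be its color. If $a'\ne a$, exchange $a$ and $a'$ on all elements that meet $S$. No edge of either color leaves $S$, so this preserves \eqref{eq:regular} and does not affect $Q$. Now $g$ has color $a$, and $g$ followed by $Q$ is an $ab$-trail. Flip it. Then $g$ has color $b$, and so does an edge other than $f$ that leaves $S$.
\end{proof}

\subsubsection{Algorithm}\label{sec:alg}

The following procedure receives a tree $T$ and a colored subgraph $H$ with its palette.

\medskip
\noindent Algorithm \textsc{MakeReady}$(H,T)$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:exit} to $S=V(T)$. If two slots in $S$ now have the same color, apply Lemma~\ref{lem:tree} and return.
\item Otherwise a slot $h$ in $S$ and an edge $f$ leaving $S$ have the same color $b$. Set aside all elements of color $b$ and remove $b$ from the palette. Call \textsc{MakeReady} on the remaining subgraph and the tree $T+f$. Then restore the color $b$ and its elements.
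\item If an edge of $T$ is ready, return. Otherwise take slots of a common color $a\ne b$ at the two ends of $f$. Give $f$ the color $a$ and these two slots the color $b$. Apply Lemma~\ref{lem:tree} to $T$ and return.
\end{enumerate}

\subsubsection{Analysis}

Let $r=\lceil\sqrt L\,\rceil$.

\begin{lemma}\label{lem:ready}
Suppose that $T$ has $t$ edges, where $1\le t\le r$, and that the palette has $p=L+2r+1-t$ colors. Then \textsc{MakeReady} recolors so that some edge of $T$ is ready, using at most $r-t$ further calls.
\end{lemma}

\begin{proof}
We have $p>L$, so Lemmas~\ref{lem:tree} and~\ref{lem:exit} apply. We use downward induction on $t$. If $t=r$, each of the $r+1$ vertices of $T$ has at least $p-L=r+1$ slots. Since $(r+1)^2>L+r+1=p$, two of these slots have the same color, and Step 1 succeeds.

Let $t<r$, and suppose that Step 2 is reached. Since $f$ leaves $S$, the graph $T+f$ is a tree with $t+1$ edges. The remaining elements satisfy \eqref{eq:regular} for the remaining $p-1$ colors. By induction, the call makes an edge of $T+f$ ready in a color $a\ne b$. Restoring the elements of color $b$ gives \eqref{eq:regular} for all $p$ colors. If the ready edge lies in $T$, we are done. Otherwise it is $f$, and the change in Step 3 preserves \eqref{eq:regular}. That change creates a slot of color $b$ in $S$ in addition to $h$, so Lemma~\ref{lem:tree} applies.
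\end{proof}

\begin{theorem}\label{thm:migration}
For every loopless multigraph $G$ with positive integer transfer constraints, a feasible coloring with at most $L+2\lceil\sqrt L\,\rceil$ colors can be found in polynomial time.
\end{theorem}

\begin{proof}
Take a palette of $L+2r$ colors and start with no edges in $H$. For each edge $e$ of $G$ in turn, apply Lemma~\ref{lem:ready} to the tree consisting of $e$ alone. The ends of $e$ then have slots of a common color. Add $e$ to $H$ in that color, in place of these two slots. This colors all of $G$ feasibly.

Each edge costs at most $r$ calls, and each call makes $O(r)$ flips and exchanges. We store only the number of slots of each color at each vertex. The running time is therefore polynomial, even if the $c_v$ are written in binary.

The algorithm need not know $L$. Run it with $\ell=\Delta',\Delta'+1,\dots$ in place of $L$. The inequality $L\ge\Gamma'$ was used only to find the color $b$ in Lemma~\ref{lem:exit}, and we abandon a run if there is no such color. The run with $\ell=L\le|E|$ is never abandoned, so the first completed run meets the bound.
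\end{proof}

\begin{corollary}
For every loopless transfer graph with positive integer transfer constraints, a migration schedule with at most $\OPT+2\lceil\sqrt{\OPT}\,\rceil$ rounds can be found in polynomial time. The approximation ratio tends to $1$ as $\OPT\to\infty$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:migration} and use $L\le\OPT$.
\end{proof}

\end{document}
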